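# The Voronoigram: Exact Rates for Estimating Bounded Variation Functions From Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voronoigram estimates a regression function by total variation (TV) penalized least squares over functions that are constant on the Voronoi cells of $n$ random design points in dimension $d\ge2$. Hu, Green and Tibshirani (2022) showed that two modifications of it, with clipped or unit edge weights, have squared $L^2$ risk $O(n^{-1/d}(\log n)^{7/2+1/d+\epsilon})$ over bounded functions of bounded variation. They asked whether a modification is necessary. We determine the optimally tuned worst-case risk of all three estimators up to constants. It is $n^{-1/d}\log n$ for unit weights and $n^{-1/d}\log n/\sqrt{\log\log n}$ for clipped weights. For the original Voronoigram it is $n^{-(d+2)/(d^2+3d-1)}$, or $n^{-4/9}$ in the plane, which misses the minimax rate by a power of $n$. The lower bounds hold even under oracle tuning. We also show that the original penalty can be kept if the loss is changed. The resulting estimator has risk $O((\log n/n)^{1/d})$ for $d\ge3$, which is minimax optimal up to a constant.

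## 1 Introduction

Suppose that we observe
$$y_i=f_0(x_i)+z_i,\qquad i=1,\dots,n,$$
at random points $x_i\in\Omega=(0,1)^d$. We want to estimate $f_0$ while allowing it to have jumps, so we measure its regularity by
$$\mathrm{TV}(f;\Omega)=\sup\Big\{\int_\Omega f\,\mathrm{div}\,\phi:\ \phi\in C_c^1(\Omega;\mathbb R^d),\ \|\phi(x)\|_2\le1\text{ for all }x\Big\},$$
abbreviated $\mathrm{TV}(f)$. The class of interest is
$$\mathrm{BV}_\infty(L,M)=\{f:\mathrm{TV}(f)\le L,\ \|f\|_{L^\infty}\le M\}.$$

### 1.1 The Voronoigram

Let $V_1,\dots,V_n\subseteq\Omega$ be the Voronoi cells of the design, and write $f_\theta=\sum_i\theta_i1_{V_i}$. The Voronoigram minimizes the residual sum of squares plus a multiple of $\mathrm{TV}(f_\theta)$. This is TV denoising on the adjacency graph of the cells, each edge being weighted by the area of the shared facet.

The main theorem of Hu, Green and Tibshirani (2022, Theorem 2), henceforth HGT, treats two variants. One raises small weights to a fixed floor, and the other sets all weights to one. For fixed $L$, $M$ and noise level, it bounds their risk by $Cn^{-1/d}(\log n)^{5/2+\alpha+1/d}$, for any $\alpha>1$. The accompanying minimax lower bound is $cn^{-1/d}$. HGT leave the unmodified estimator as an open problem.

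### 1.2 Summary of contributions

We replace that theorem by matching upper and lower bounds, valid for every $d\ge2$.

| Edge weights | Upper bound of HGT | Exact order (Theorems 1 and 2) |
|---|---|---|
| unit | $n^{-1/d}(\log n)^{7/2+1/d+\epsilon}$ | $n^{-1/d}\log n$ |
| clipped | $n^{-1/d}(\log n)^{7/2+1/d+\epsilon}$ | $n^{-1/d}\log n/\sqrt{\log\log n}$ |
| original | none | $n^{-(d+2)/(d^2+3d-1)}$ |

The last row shows that some modification is necessary. It need not involve the penalty: Theorem 3 keeps $\mathrm{TV}(f_\theta)$ and uses a volume-weighted Huber loss. This attains the minimax rate up to a constant for $d\ge3$. For $d=2$, a factor $(\log n)^{1/4}$ remains between its upper bound and our minimax lower bound.

### 1.3 Related work

**Continuous-space and lattice methods.** The rate $n^{-1/d}$, up to logarithms, was obtained in white noise by del Álamo, Li and Munk (2021), and on lattices by Hütter and Rigollet (2016) and Sadhanala, Wang and Tibshirani (2016). We use two lattice noise bounds. One is from Hütter and Rigollet. The other is a planar bound of Ding and Wirth (2023), who trace it to Leighton and Shor and to Talagrand. Zhang (2026) has applied the planar bound to lattice TV denoising. Arguments based on level sets of the fit appear there and in Chatterjee and Ghoshal (2026).

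**Graph-based methods.** The Voronoigram was proposed by Koenker (2005), and the bounds of HGT are the best we know of for it. Comparing a random graph with a coarse grid is an idea of Madrid Padilla et al. (2020), which HGT use and we also follow. Ye and Madrid Padilla (2021) combine a robust loss with TV on nearest neighbor graphs.

**Random tessellations.** Calka and Chenavier (2014) showed that the Poisson–Voronoi cell of smallest circumradius is asymptotically a simplex. Such cells drive our lower bound for the original weights. Our use of good blocks is a standard percolation device (Pimentel, 2010; Rousselle, 2013). The nearest neighbor bound in Lemma 3 is in the spirit of Poisson–Voronoi approximation (Heveling and Reitzner, 2009).

## 2 Methods and basic properties

### 2.1 Three weightings

Put $h=n^{-1/d}$. Let $\mu$ be Lebesgue measure, and set
$$\nu_i=n\mu(V_i),\qquad \omega_i=\min\{1,\nu_i\}.$$
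The pair $\{i,j\}$ is an edge if the facet $\partial V_i\cap\partial V_j$ has positive area. On edges, define the original, clipped and unit weights
$$w^o_{ij}=h^{1-d}\,\mathcal H^{d-1}(\partial V_i\cap\partial V_j),\qquad w^c_{ij}=\max\{c_0,w^o_{ij}\},\qquad w^u_{ij}=1,$$
where $c_0>0$ is fixed. These are the weights of HGT, rescaled so that a typical weight has order one. For each choice, let
$$J(\theta)=\sum_{\{i,j\}}w_{ij}|\theta_i-\theta_j|,\qquad \hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda J(\theta),\qquad \hat f_\lambda=f_{\hat\theta}.$$
We attach a superscript $o$, $c$ or $u$ when needed, and write $J(S)=J(1_S)$ for $S\subseteq[n]$. Note that $J^o(\theta)=h^{1-d}\,\mathrm{TV}(f_\theta)$.

### 2.2 Optimality conditions

The solution satisfies $y-\hat\theta\in\lambda\,\partial J(\hat\theta)$, and its entries lie between $\min_iy_i$ and $\max_iy_i$. The elements of $\partial J(\theta)$ are the vectors $q_i=\sum_jw_{ij}u_{ij}$, where $u_{ij}=-u_{ji}\in[-1,1]$ and $u_{ij}=1$ if $\theta_i>\theta_j$. Hence
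$$\Big|\sum_{i\in S}q_i\Big|\le J(S),\quad\text{and}\quad\sum_{i\in S}q_i=J(S)\ \text{ if $\theta$ strictly decreases along every edge leaving }S.\tag{1}$$
If each edge difference of $g$ is a nonnegative multiple of the corresponding difference of $\theta$, then $\partial J(\theta)\subseteq\partial J(g)$.

We also use the coarea formula, and the Poincaré and relative isoperimetric inequalities (Evans and Gariepy, 2015). On a box $Q$ of bounded aspect ratio, the last of these reads
$$\min\{\mu(Q\cap U),\mu(Q\setminus U)\}^{(d-1)/d}\le C\,\mathrm{TV}(1_U;Q).\tag{2}$$

## 3 Estimation theory for BV classes

We work under the *standard assumptions* of HGT:

- The $x_i$ are i.i.d. from $P$, whose density satisfies $0<p_{\min}\le p\le p_{\max}<\infty$ on $\Omega$.
- The $z_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.
- The dimension $d\ge2$ is fixed.

The norms of $L^2(P)$ and $L^2=L^2(\mu)$ are then equivalent. Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change from line to line, and depend only on $d,p_{\min},p_{\max},c_0$. When $\sigma,L,M$ are said to be fixed, the constants may depend on them too. We write "w.o.p." for "with probability $1-O(n^{-10})$".

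### 3.1 Worst-case risk: upper and lower bounds

Let $D=d^2+3d-1$, and define
$$\lambda_n^u=\log n,\qquad\lambda_n^c=\frac{\log n}{\sqrt{\log\log n}},\qquad\lambda_n^o=n^{(d-1)/(dD)}.$$
Also let $m_n^u=\log n$ and $m_n^c=m_n^o=(\log n)^{1/d}$. The three rates in Section 1.2 are the three values of $\lambda_nh$.

**Theorem 1.** *Under the standard assumptions, the following hold for every $f_0\in\mathrm{BV}_\infty(L,M)$.*

*(a) For clipped or unit weights, and any $\lambda\ge C\sigma\lambda_n$,*
$$\mathbb E\|\hat f_\lambda-f_0\|_{L^2(P)}^2\le C\Big(\frac{(\lambda+Mm_n)L}{n^{1/d}}+\frac{\sigma^2+M^2}{n}\Big).$$

*(b) For the original weights, fixed $\sigma,L,M$, and $\lambda=\lambda_n^o$,*
$$\mathbb E\|\hat f_\lambda-f_0\|_{L^2(P)}^2\le Cn^{-(d+2)/D}.$$

No choice of $\lambda$ improves these rates.

**Theorem 2.** *Under the standard assumptions, fix $\sigma,L,M>0$ and any of the three weightings. There is $f_0\in\mathrm{BV}_\infty(L,M)$, depending on $n$, such that*
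$$\mathbb P\Big(\inf_{\lambda\ge0}\|\hat f_\lambda-f_0\|_{L^2(P)}^2\ge c\,\lambda_nn^{-1/d}\Big)\ge\frac12.$$

We prove Theorem 1(a) in Sections 3.2 and 3.3, from four lemmas. The remaining proofs are in Appendix A.

**Remark 1.** The infimum in Theorem 2 is inside the probability. The theorem therefore covers cross-validation and every other data-driven rule for $\lambda$, including rules that know $f_0$.

**Remark 2.** Here is the intuition for the exponent in Theorem 1(b). A round cell with $\nu_i\approx\eta=\lambda^{-d/(d-1)}$ has too little surface area for the penalty to remove its noise. Such cells have frequency $\eta^{d+1}$, so they fill a volume $\eta^{d+2}$. The worst-case squared bias is $\lambda h$. The two are equal at $\lambda=\lambda_n^o$. For the other weightings, the obstruction is a large group of points joined to the rest of the graph by boundedly many edges.

### 3.2 Analysis of the Voronoigram: in-sample error

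Write $\theta_0=(f_0(x_i))_{i\le n}$ and $e=z-\bar z\mathbf 1$, where $\bar z$ is the mean of the $z_i$. The first lemma identifies the level at which the penalty dominates the noise.

**Lemma 1.** *For clipped or unit weights, w.o.p., $|\langle e,\theta\rangle|\le C\sigma\lambda_nJ(\theta)$ for all $\theta\in\mathbb R^n$.*

The second is deterministic. We state it in the generality needed for Theorem 1(b).

**Lemma 2.** *Let $\mathcal C\subseteq\mathbb R^n$ be closed under applying a monotone function to all coordinates. Suppose that $g,g_0\in\mathcal C$, that $\|g_0\|_\infty\le M$, and that*
$$g_0+v+e'-g\in\lambda\,\partial J(g),\qquad|\langle e',\theta\rangle|\le\tfrac\lambda2J(\theta)\ \text{ for all }\theta\in\mathcal C.$$
*Then $\|g-g_0\|_2^2+\lambda J(g)\le3\lambda J(g_0)+\|v\|_2^2$, and $\|g\|_\infty\le M+\|v\|_\infty$.*

*Proof.* The subgradient inequality gives
$$\|g-g_0\|_2^2\le\langle v+e',g-g_0\rangle+\lambda J(g_0)-\lambda J(g)\le\tfrac12\|v\|_2^2+\tfrac12\|g-g_0\|_2^2+\tfrac{3\lambda}2J(g_0)-\tfrac\lambda2J(g).$$
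This is the first claim. Next let $S=\{i:g_i>M+\|v\|_\infty\}$, so that $1_S\in\mathcal C$. If $S$ were nonempty, (1) would give $\lambda J(S)<\langle e',1_S\rangle\le\lambda J(S)/2$, which is impossible. The lower bound on $g$ is symmetric. ∎

Passing from $f_0$ to its sampled values costs no logarithm.

**Lemma 3.** *For each weighting, $\mathbb EJ(\theta_0)\le Cnh\,\mathrm{TV}(f_0)$. Also, $\mathbb E\|f_{\theta_0}-f_0\|_{L^2}^2\le CLMh$ for $f_0\in\mathrm{BV}_\infty(L,M)$.*

### 3.3 Analysis of the Voronoigram: $L^2(P)$ risk

Bounding every cell volume by the largest would multiply the error by $\log n$. The next lemma makes this cost additive.

**Lemma 4.** *For each weighting, w.o.p., every $\delta\in\mathbb R^n$ satisfies*
$$n\|f_\delta\|_{L^2}^2\le C\sum_i\omega_i\delta_i^2+Cm_n\|\delta\|_\infty J(\delta).$$

*Proof of Theorem 1(a).* Work on the events of Lemmas 1 and 4. Apply Lemma 2 with $\mathcal C=\mathbb R^n$, $g=\hat\theta-\bar z\mathbf 1$, $g_0=\theta_0$, $v=0$ and $e'=e$. For $\delta=g-\theta_0$, it gives
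$$\|\delta\|_2^2\le3\lambda J(\theta_0),\qquad J(\delta)\le4J(\theta_0),\qquad\|\delta\|_\infty\le2M.$$
By Lemma 4, $n\|f_\delta\|_{L^2}^2\le C(\lambda+Mm_n)J(\theta_0)$. Now write $\hat f_\lambda-f_0=f_\delta+\bar z+(f_{\theta_0}-f_0)$, and use Lemma 3 and $\mathbb E\bar z^2=\sigma^2/n$.

Off these events the loss is at most $(2M+\max_i|z_i|)^2$. By Cauchy–Schwarz, this contributes at most $C(M^2+\sigma^2)/n$. ∎

### 3.4 A minimax optimal estimator with the original penalty

Both obstructions in Remark 2 arise because observations in a small region can have a large influence on the fit. We can limit this influence through the loss. Let $H_\tau$ be the loss of Huber (1964), whose derivative is $\psi(t)=\max\{-\tau,\min\{t,\tau\}\}$, and take $\tau=2M+\sigma$. Choose measurably
$$\tilde\theta\in\operatorname*{argmin}_{\theta\in[-M,M]^n}\ \sum_i\omega_iH_\tau(y_i-\theta_i)+\lambda J^o(\theta).$$
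This is a convex problem whose penalty is exactly a multiple of $\mathrm{TV}(f_\theta)$. Let $\beta_n=(\log n)^{3/4}$ for $d=2$, and $\beta_n=(\log n)^{1/d}$ for $d\ge3$.

**Theorem 3.** *In the standard assumptions, allow the $z_i$ to have any symmetric law with $\mathbb P(|z_i|\le\sigma)\ge1/2$. For $\lambda\ge C\tau\beta_n$ and $f_0\in\mathrm{BV}_\infty(L,M)$,*
$$\mathbb E\|f_{\tilde\theta}-f_0\|_{L^2(P)}^2\le C\Big(\frac{\lambda L}{n^{1/d}}+\frac{\tau^2}n\Big).$$

For $d\ge3$, the resulting rate is optimal. This follows from the classical sparse prior argument (cf. Donoho and Johnstone, 1998), which we include for completeness.

**Proposition 1.** *Under the standard assumptions, with $\sigma,L,M>0$ fixed, every estimator has worst-case risk at least $c(\log n/n)^{1/d}$ over $\mathrm{BV}_\infty(L,M)$.*

## 4 Discussion

The worst-case risk of the Voronoigram is determined by rare local configurations of the design. With the original weights they cost a power of $n$. With clipped or unit weights they cost a logarithmic factor, and Theorems 2 and 3 together show that neither variant is minimax up to a constant in any dimension. These effects are asymptotic. In the plane the polynomial loss is only $n^{1/18}$, which is consistent with the good empirical performance reported by HGT.

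We have not removed the factor $(\log n)^{1/4}$ between Theorem 3 and Proposition 1 when $d=2$. Nor have we found the sharp dependence of the three risks on $\sigma,L,M$ when these vary with $n$.

## A Proofs for Section 3

The auxiliary Lemmas S.1–S.5 are stated and proved in Appendix B. We sometimes *Poissonize*, replacing the sample size by a Poisson variable of mean $n$. The marked points $(x_i,z_i)$ in disjoint regions are then independent. The probability of an event in the original model is at most $3\sqrt n$ times its probability in the Poisson model.

### A.1 A coarse mesh, and the proof of Lemma 4

Let $\mathcal Q$ partition $\Omega$ into cubes of side $r=1/\lfloor(n/(K\log n))^{1/d}\rfloor$, where $K$ is a large constant. Put $I_Q=\{i:x_i\in Q\}$ and $A=\bigcup_iB(x_i,h)$, with closed balls. W.o.p., for all $Q\in\mathcal Q$,
$$c\log n\le|I_Q|\le C\log n,\qquad\mu(A\cap Q)\ge c_*\mu(Q),\tag{3}$$
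where $c_*$ does not depend on $K$. To see this, split $Q$ into $\lceil\sqrt d\,r/h\rceil^d\ge K\log n$ subcubes, each of diameter at most $h$. After Poissonization they are occupied independently, with probability bounded below. Chernoff bounds for the number of occupied subcubes and for $|I_Q|$ give (3).

For Gaussian noise, normal and chi-squared tail bounds give, w.o.p. and for all $Q$,
$$|\bar z|\le C\sigma\sqrt{\log n/n},\qquad\sum_{i\in I_Q}e_i^2\le C\sigma^2\log n,\qquad\sum_{i\in I_Q}|e_i|\le C\sigma\log n.\tag{4}$$

On (3), $V_i\subseteq B(x_i,\sqrt d\,r)$ for all $i$. Let $Q^*$ be the intersection of $\Omega$ with the open cube of side $5dr$ concentric with $Q$. It contains the neighboring cubes and all cells that meet $Q$. Let $J_Q$ be the part of $J$ coming from facets that meet $Q^*$. Then $\sum_QJ_Q\le CJ$.

Given $\theta$, let $b_Q$ be the Lebesgue average of $f_\theta$ over $Q$. Let $G(b)=\sum_{Q\sim Q'}|b_Q-b_{Q'}|$, summed over cubes sharing a face. Then, for each weighting,
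$$n\sum_Q\int_{Q^*}|f_\theta-b_Q|\le Cm_nJ(\theta),\qquad G(b)\le\frac{Cm_n}{\log n}J(\theta).\tag{5}$$
For original and clipped weights, Poincaré's inequality bounds each integral by $Crh^{d-1}J_Q^o(\theta)$. For unit weights, the cells meeting the convex set $Q^*$ are connected through facets that meet $Q^*$. Thus $f_\theta$ oscillates there by at most $J^u_Q(\theta)$, and the integral is at most $Cr^dJ_Q^u(\theta)$. This proves the first inequality. The second follows from $|b_Q-b_{Q'}|\le r^{-d}\int_{Q^*}|f_\theta-b_Q|$.

*Proof of Lemma 4.* Take $\theta_i=\delta_i^2$. By (3),
$$c_*\int_Qf_\theta\le\mu(A\cap Q)\,b_Q\le\int_{A\cap Q}f_\theta+\int_Q|f_\theta-b_Q|.$$
Since $A\cap V_i\subseteq B(x_i,h)$, we have $n\mu(A\cap V_i)\le C\omega_i$. Sum over $Q$, and use (5) and $J(\theta)\le2\|\delta\|_\infty J(\delta)$. ∎

### A.2 Proof of Lemma 1

Decompose
$$\langle e,\theta\rangle=\sum_Q\sum_{i\in I_Q}e_i(\theta_i-b_Q)+\sum_Qb_Q\sum_{i\in I_Q}e_i=:F(\theta)+E(\theta).\tag{6}$$
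By Lemma S.1 and (5), w.o.p.,
$$|E(\theta)|\le C\sigma\beta_nJ^o(\theta),\qquad\text{and, if }d\ge3,\quad|E(\theta)|\le C\sigma(\log n)J^u(\theta).\tag{7}$$
Both $E$ and $F$ are linear and vanish on constants. Since $J(\theta)=\int J(\{i:\theta_i>t\})\,dt$, it suffices to treat $\theta=1_S$. Let $U=\bigcup_{i\in S}V_i$.

**Clipped weights.** A cell with $\nu_i\le\eta$ has another design point within distance $C(\eta/n)^{1/d}$ of $x_i$, by Lemma S.4(a). Apply Lemma S.3 with $j=2$, $\eta=C(\log n)^{-1/4}$, and $k$ a large multiple of $\log n/\log\log n$. It shows that w.o.p. every $I_Q$ has at most $C\log n/\log\log n$ indices with $\nu_i\le(\log n)^{-1/4}$.

Fix $Q$, let $F_Q$ be its term in $F(1_S)$, and put $t=J_Q^c(S)$. We claim that $|F_Q|\le C\sigma\lambda_n^ct$. If $t=0$, then $F_Q=0$. If $t\ge(\log n)^{1/4}$, the claim follows from (4).

Otherwise $c_0\le t<(\log n)^{1/4}$. By (2), after replacing $S$ by its complement if necessary,
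$$n\mu(U\cap Q^*)\le Ct^{d/(d-1)}\le C\sqrt{\log n}.$$
So $b_Q\le C/\sqrt{\log n}$, and at most $C(\log n)^{3/4}$ indices of $S\cap I_Q$ have $\nu_i>(\log n)^{-1/4}$. Hence $|S\cap I_Q|\le C\log n/\log\log n$. Cauchy–Schwarz and (4) give
$$|F_Q|\le C\sigma\sqrt{|S\cap I_Q|\log n}+C\sigma b_Q\log n\le C\sigma\lambda_n^c,$$
which proves the claim. Sum over $Q$ and add (7), noting that $\beta_n\le\lambda_n^c$.

**Unit weights.** By (4), $|F(\theta)|\le C\sigma\log n\sum_QJ^u_Q(\theta)\le C\sigma(\log n)J^u(\theta)$. With (7), this settles $d\ge3$.

Let $d=2$. Split $S$ into connected components, and then split the complement of each component in the same way. Cut sizes add at each step, and $\sum_ie_i=0$. We may therefore assume that $S$ and $S^c$ are both nonempty and connected.

Almost surely every Voronoi vertex has degree three. The $k=J^u(S)$ facets separating $S$ from $S^c$ thus form disjoint simple curves, each closed or with both ends on $\partial\Omega$. Each curve separates $\Omega$, so there is exactly one.

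*Case $k\le\log n$.* The curve lies in a square of side $Ckr=o(1)$ whose complement in $\Omega$ is connected. One side of the curve, say $U$, therefore lies in this square, and $|S|\le Ck^2\log n$ by (3). There are at most $Cn2^k$ curves with $k$ facets, hence at most $n^2$ curves in this case. Given the design, $\langle e,1_S\rangle$ is centered normal with variance at most $\sigma^2|S|$. A union bound gives $|\langle e,1_S\rangle|\le C\sigma k\log n$ for all these sets, w.o.p.

*Case $k>\log n$.* The blocks of Lemma S.5 that meet the curve form a connected family, and at most $Ck$ of them are good. By that lemma the family has at most $Ck$ members. It can be traversed by a walk of $Ck$ steps of length $Ch$. So the curve meets at most $C(1+kh/r)\le Ck/\sqrt{\log n}$ closed cubes of $\mathcal Q$. Adjacent cubes that both miss the curve have equal $b_Q$, and therefore $G(b)\le Ck/\sqrt{\log n}$. Lemma S.1 now gives $|E(1_S)|\le C\sigma k(\log n)^{3/4}$. Together with the bound on $F$, this finishes the proof. ∎

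### A.3 Proof of Lemma 3

Since $\Omega$ is convex,
$$\int_{\Omega\cap(\Omega-v)}|f_0(x+v)-f_0(x)|\,dx\le\|v\|_2\,\mathrm{TV}(f_0).$$
For smooth functions this follows by integrating along segments, and in general by smooth approximation. Consequently,
$$\iint_{\Omega^2}|f_0(x)-f_0(x')|\exp(-cn\|x-x'\|_2^d)\,dx\,dx'\le Ch^{d+1}\,\mathrm{TV}(f_0).\tag{8}$$

Let $R'$ be the radius about $x_1$ of its cell when $x_2$ is deleted. Given $x_1$, it is independent of $x_2$. If $\{1,2\}$ is an edge, then $\|x_1-x_2\|_2\le2R'$ and $w_{12}\le C(1+R'/h)^{d-1}$. Setting $w_{12}=0$ otherwise, Lemma S.2 gives
$$\mathbb E[w_{12}\mid x_1,x_2]\le C\exp(-cn\|x_1-x_2\|_2^d).$$
Summing over pairs and using (8) proves the first claim.

The design point nearest to $x$ has density at most $Cn\exp(-cn\|x-x'\|_2^d)$ at $x'$. By (8), $\mathbb E\|f_{\theta_0}-f_0\|_{L^1}\le ChL$. The second claim follows since $|f_{\theta_0}-f_0|\le2M$. ∎

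### A.4 Proof of Theorem 1(b)

Here $J=J^o$ and $\lambda=\lambda_n^o$. Set
$$\eta_0=\lambda^{-d/(d-1)}=n^{-1/D},\qquad\eta=\big((\log n)^2/\lambda\big)^{d/(d-1)}.$$
The target rate is $\lambda h=\eta_0^{d+2}$, and $r=o(\lambda h)$. Call $i$ *tiny* if $\nu_i\le\eta$. The plan is to remove the spikes of the fit on tiny cells, apply Lemma 2 to what remains, and bound the spikes separately. We work on events that hold w.o.p. Their complements are handled as in part (a).

**Step 1: Tiny cells form bounded clusters.** Let $\mathcal Q'$ partition $\Omega$ into cubes of side $R$, with $nR^d\asymp\eta^{-1-1/d}$. Then $r\ll R\ll1$, and by (3) each such cube holds at least $c\eta^{-1-1/d}$ design points.

We claim that w.o.p. each holds at most $C$ tiny ones. By Lemma S.4, a tiny point farther than $2\sqrt d\,r$ from $\partial\Omega$ has two other points within distance $C(\eta/n)^{1/d}$. Any other tiny point has at least one, and lies in a part of its cube of volume at most $CrR^{d-1}$. The quantities
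$$nR^d\eta^2\asymp\eta^{1-1/d},\qquad nrR^{d-1}\eta\asymp(r/h)\,\eta^{1/d^2}$$
are both at most $n^{-c}$. Lemma S.3, with $j=3$ and $j=2$ respectively and a large constant $k$, proves the claim.

A *cluster* is a connected component of the subgraph of tiny indices. A connected set of a fixed number of indices has diameter $O(r)$, so it meets at most $2^d$ cubes of $\mathcal Q'$. Hence every cluster has at most $C$ members.

**Step 2: Removing spikes.** For a cluster $\Gamma$, let $\partial\Gamma$ be the set of its neighbors outside $\Gamma$. This set is nonempty and contains no tiny index. Define $\Pi\theta$ by truncating $\theta$, on each cluster $\Gamma$, to the interval $[\min_{\partial\Gamma}\theta,\max_{\partial\Gamma}\theta]$.

The two endpoints of any edge undergo the same truncation. So $\Pi$ multiplies each edge difference by a number in $[0,1]$, and
$$J(\Pi\theta)\le J(\theta),\qquad J(\theta-\Pi\theta)\le J(\theta),\qquad\partial J(\theta)\subseteq\partial J(\Pi\theta).\tag{9}$$
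The set $\mathcal C=\{\theta:\Pi\theta=\theta\}$ is the range of $\Pi$, and is closed under monotone maps.

Let $\theta\in\mathcal C$, and let $Q$ belong to $\mathcal Q$ or $\mathcal Q'$. Write $\mathrm{osc}_Q\theta$ for the oscillation of $\theta$ over the cells that meet $Q$. Enlarge $Q$ by $Cr$ in each direction, within $\Omega$, to get a box $Q^\dagger$. By Step 1, the values on cells meeting $Q$ lie between the smallest and largest values on non-tiny cells contained in $Q^\dagger$.

At any level strictly between these two values, both the superlevel set and its complement have volume at least $\eta/n$ in $Q^\dagger$. By (2) and the coarea formula, $(\eta/n)^{(d-1)/d}\,\mathrm{osc}_Q\theta\le C\,\mathrm{TV}(f_\theta;Q^\dagger)$. The boxes $Q^\dagger$ have bounded overlap, so for either partition
$$\sum_Q\mathrm{osc}_Q\theta\le\frac{C\lambda}{(\log n)^2}J(\theta),\qquad\theta\in\mathcal C.\tag{10}$$

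**Step 3: The fit without spikes.** Put
$$\theta'=\hat\theta-\bar z\mathbf 1,\qquad g=\Pi\theta',\qquad g_0=\Pi\theta_0,\qquad v=(\theta_0-g_0)-(\theta'-g).$$
The vector $v$ is supported on tiny indices, and $\|v\|_\infty\le C\sqrt{\log n}$ by (4). Form $\bar v$ by averaging $v$ over the design points in each cube of $\mathcal Q'$. If $T$ is the number of tiny indices, Step 1 gives
$$\|\bar v\|_\infty\le1,\qquad\|\bar v\|_2^2\le C\eta^{1+1/d}\,T\log n.$$

Let $e'=e+v-\bar v$. By (9),
$$g_0+\bar v+e'-g=y-\hat\theta\in\lambda\,\partial J(g).$$
The vector $v-\bar v$ sums to zero on each cube of $\mathcal Q'$. So for $\theta\in\mathcal C$, (4), (6), (7) and (10) give
$$|\langle e',\theta\rangle|\le C\log n\sum_{Q\in\mathcal Q}\mathrm{osc}_Q\theta+C\beta_nJ(\theta)+C\sqrt{\log n}\sum_{Q\in\mathcal Q'}\mathrm{osc}_Q\theta\le\tfrac\lambda2J(\theta).$$
Lemma 2 therefore applies, and gives $\|g\|_\infty\le M+1$. Combining it with Lemma 4 and $m_n\le\lambda$ yields
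$$n\|f_g-f_{g_0}\|_{L^2}^2\le C\lambda J(\theta_0)+C\eta^{1+1/d}\,T\log n.$$
By Lemma S.4(c), $\mathbb ET\le Cn(\eta^{d+1}+r)$. The factor $\eta^{1/d}$ absorbs all logarithms, so the last term has mean $o(n\lambda h)$. By Lemma 3, this step contributes at most $C\lambda h$ to the risk.

**Step 4: Spikes of the signal.** The cells of a cluster have total volume at most $1/n$. By (2) on $\Omega$ and the coarea formula, a function $f$ supported on them satisfies $\|f\|_{L^1}\le Ch\,\mathrm{TV}(f)$. Distinct clusters are not adjacent, so summing over clusters and using (9) gives
$$\|f_{\theta_0}-f_{g_0}\|_{L^2}^2\le2M\|f_{\theta_0-g_0}\|_{L^1}\le CJ(\theta_0)/n.$$
By Lemma 3, this term and $\|f_{\theta_0}-f_0\|_{L^2}^2$ both contribute $O(h)$.

**Step 5: Spikes of the fit.** For $i$ in a cluster $\Gamma$, put $W_i=1+\sum_{j\in\Gamma}|z_j|$. Suppose that $\theta'_i>g_i$, and let $S=\{j\in\Gamma:\theta'_j\ge\theta'_i\}$. Then $\theta'$ strictly decreases along all edges leaving $S$. By (2) and (1),
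$$c\lambda\nu_i^{(d-1)/d}\le\lambda J(S)=\sum_{j\in S}(y_j-\bar z-\theta'_j)\le CW_i-|S|\,\theta'_i.$$
Since $\theta_i'\ge-M-1$ and $1\le|S|\le C$, it follows that
$$|\theta'_i-g_i|\le CW_i,\qquad W_i\ge c(\nu_i/\eta_0)^{(d-1)/d}.$$
The same holds when $\theta'_i<g_i$.

Given a design as in Step 1, $W_i$ has uniformly sub-Gaussian tails. Since $2(d-1)/d\ge1$,
$$\mathbb E\big[W_i^2\,1\{W_i\ge c(\nu_i/\eta_0)^{(d-1)/d}\}\mid x_1,\dots,x_n\big]\le C\exp(-c\nu_i/\eta_0).$$
Thus $\|f_{\theta'}-f_g\|_{L^2}^2=n^{-1}\sum_i\nu_i(\theta_i'-g_i)^2$ contributes at most
$$C\,\mathbb E[\nu_1\exp(-c\nu_1/\eta_0)]\le C\eta_0\,\mathbb E\exp(-c\nu_1/(2\eta_0))\le C\eta_0(\eta_0^{d+1}+r)\le C\lambda h,$$
where we integrated the bound of Lemma S.4(c). Adding Steps 3–5 and $\mathbb E\bar z^2=\sigma^2/n$ proves the theorem. ∎

### A.5 Proof of Theorem 2

Let $\lambda_*=\lambda_n$ for the original weights, and $\lambda_*=\epsilon_1\lambda_n$ for the other two. Writing $x^{(1)}$ for the first coordinate, take
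$$f_0(x)=a\,1\{x^{(1)}<\ell\},\qquad a=\min\{L,M\},\qquad\ell=\epsilon_2\lambda_*h.$$
The small constants $\epsilon_1,\epsilon_2$ are chosen below. Then $f_0\in\mathrm{BV}_\infty(L,M)$ and $r\ll\ell\ll1$. We show that noise survives when $\lambda\le\lambda_*$, and that the slab $\{x^{(1)}<\ell\}$ is fitted badly when $\lambda\ge\lambda_*$. None of the events used depends on $\lambda$.

#### Part I: $\lambda\le\lambda_*$

Poissonize, and place $c\rho^{-d}$ disjoint cubes of side $\rho$ in $(1/2,1)^d$, where $f_0=0$. For each cube we define a *success*, an event of probability at least $\pi_n$ that depends only on the marked points in that cube. A success provides a set $S$ of these points with
$$|S|\le Ck,\qquad\min_{i\in S}\mu(V_i)\ge c\rho^d/k,\qquad\sum_{i\in S}z_i\ge\lambda_*J(S)+1.$$
By (1), $\sum_{i\in S}\hat\theta_i\ge1$ for every $\lambda\le\lambda_*$. So each success adds at least $c\rho^d/k^3$ to the loss. If $\rho^{-d}\pi_n\ge n^c$, a Chernoff bound shows that, w.o.p. in the original model,
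$$\inf_{\lambda\le\lambda_*}\|\hat f_\lambda-f_0\|_{L^2}^2\ge c\,\pi_n/k^3.\tag{11}$$

**Original weights.** Take $k=1$ and $n\rho^d=\eta_0=n^{-1/D}$. In a reference cube, fix $d+2$ disjoint balls: one at the center, and one at each vertex of a small regular simplex with the same center. Choose the simplex and balls small enough that, whenever each ball holds a point, the cell of the central point lies inside the cube.

Require one point in each rescaled ball and no others in the cube. This has probability at least $c\eta_0^{d+2}$. Let $S$ consist of the central point. Its cell has volume at least $c\rho^d$. The cell is also convex and contained in the cube, so $J^o(S)\le C(\rho/h)^{d-1}=C/\lambda_*$. The noise requirement is therefore met when this point's noise exceeds a fixed constant.

We may thus take $\pi_n=c\eta_0^{d+2}=c\lambda_nh$. Then $\rho^{-d}\pi_n=cn^{1-(d+1)/D}$, and (11) is the required bound.

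**Unit and clipped weights.** Let $k$ be a $d$th power. Split the cube into $(10d+1)^d$ subcubes of side $s'$, and split the central subcube into $k$ equal cubes. Require each resulting piece to hold exactly one point, lying in the concentric cube of half its side. If $n\rho^d\ge1$, this has probability at least
$$c\,(cn\rho^d/k)^k\exp(-Cn\rho^d).$$
The cells of all these points then have volume at least $c\rho^d/k$.

Let $S$ consist of the $k$ central points and their Voronoi neighbors. By the argument for Lemma S.5(a), a design point farther than $3\sqrt d\,s'$ from the cube's boundary has its cell within distance $\sqrt d\,s'$, and its neighbors within distance $2\sqrt d\,s'$. This applies first to the central points and then to all of $S$.

So $S$ is determined by the points in the cube, and each edge leaving $S$ joins two noncentral points of the cube. There are at most $C$ noncentral points. Hence
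$$k\le|S|\le k+C,\qquad J^u(S)\le C,\qquad J^c(S)\le C\big(1+(\rho/h)^{d-1}\big).$$
Choose the parameters as follows.

- For unit weights, take $k\asymp\epsilon_1\log n$ and $n\rho^d=k$.
- For clipped weights, take $k\asymp\epsilon_1\log n/\log\log n$ and $n\rho^d=1$.

In both cases $J(S)\le C$. The event $\sum_{i\in S}z_i\ge C\lambda_*+1$ has conditional probability at least $c\exp(-C\lambda_*^2/k)$. In both cases, therefore, we may take $\pi_n=cn^{-C\epsilon_1}$, with $C$ independent of $\epsilon_1$. For small $\epsilon_1$, (11) applies, and its right side exceeds $n^{-1/(2d)}\ge\lambda_nh$.

#### Part II: $\lambda\ge\lambda_*$

Work on (3) and the event of Lemma S.5. Let
$$S=\{i:\hat\theta_i>a/2\},\qquad U=\bigcup_{i\in S}V_i,\qquad\Delta=U\,\triangle\,\{x\in\Omega:x^{(1)}<\ell\}.$$
The loss is at least $a^2\mu(\Delta)/4$. It suffices to show that $\mu(\Delta)\ge c\ell$, and we may assume that $\mu(\Delta)\le\ell/8$.

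**Step 1: The level set has a large boundary.** Let $J_{\rm in}$ be the total weight of the edges leaving $S$ whose facets meet $\{x^{(1)}\le2\ell\}$. We claim that
$$J_{\rm in}\ge c_1h^{1-d},\tag{12}$$
with $c_1$ independent of $\epsilon_2$.

Consider the segments $(0,2\ell)\times\{x'\}$, for $x'\in(0,1)^{d-1}$. If $1_U$ is a.e. constant on a segment, then $\Delta$ occupies length $\ell$ of it. This happens for a set of $x'$ of measure at most $1/8$. Almost all other segments cross a facet counted in $J_{\rm in}$, so these facets have total area at least $7/8$. This proves (12) for original and clipped weights.

For unit weights, take the blocks of Lemma S.5, of side $s\asymp h$, that lie in $\{x^{(1)}\le2\ell\}$. Divide them into $s^{2-d}$ planar layers along the first two coordinates. Within a layer, call a *tube* a path of good blocks, consecutive ones sharing a face, that crosses the layer in the first coordinate.

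Suppose that deleting some good blocks destroys all tubes in a layer. By planar site duality, the deleted and bad blocks then contain a path, with diagonal steps allowed, that crosses the layer in the second coordinate. This path has at least $1/s$ blocks. By Lemma S.5(b), at least half of them are good, and so were deleted. Menger's theorem thus gives at least $1/(2s)$ disjoint tubes per layer, and $s^{1-d}/2$ in total.

If no facet counted in $J_{\rm in}$ meets a tube, then $1_U$ is a.e. constant on it, and $\Delta$ occupies volume at least $\ell s^{d-1}/2$ of it. At most $s^{1-d}/4$ of our tubes can be of this kind. Each facet meets at most $C$ good blocks, so (12) follows.

**Step 2: Summing the optimality conditions.** For $t\in(3\ell,4\ell)$, let $S_t=\{i\in S:x_i^{(1)}<t\}$. Let $\Phi(t)$ be the total weight of the edges between $S_t$ and $S\setminus S_t$. Every edge counted in $J_{\rm in}$ starts in $S_t$, and every edge from $S_t$ to $S^c$ has $u_{ij}=1$. Therefore
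$$\lambda\big(J_{\rm in}-\Phi(t)\big)\le\sum_{i\in S_t}(y_i-\hat\theta_i)\le Y:=\sum_{i:\,x_i^{(1)}<4\ell}|y_i|.$$
We have $\mathbb EY\le Cn\ell=C\epsilon_2\lambda_*h^{1-d}$. For small $\epsilon_2$, Markov's inequality gives $Y\le c_1\lambda_*h^{1-d}/2$ with probability at least $0.9$. On this event, $\Phi(t)\ge c_1h^{1-d}/2$ for all $t$.

Put $I=\{i:2\ell<x_i^{(1)}<4\ell\}$ and $\xi_i=\sum_jw_{ij}\|x_i-x_j\|_2/h$. Integrating over $t$ gives
$$\sum_{i\in S\cap I}\xi_i\ge c_1n\ell/2.\tag{13}$$

**Step 3: From edge weights to volume.** The cells indexed by $S\cap I$ lie in $\Delta$. So for any $T\ge1$,
$$\sum_{i\in S\cap I}\xi_i\le Tn\mu(\Delta)+\sum_{i\in I}\xi_i1\{\xi_i>T\nu_i\}.$$
By Lemmas S.2 and S.4(a),
$$\mathbb P(\xi_i>T\nu_i\mid x_i)\le\mathbb P(\xi_i>T^{1/2}\mid x_i)+\mathbb P(\nu_i<T^{-1/2}\mid x_i)\le CT^{-1/2}.$$
By Cauchy–Schwarz and Lemma S.2, the last sum has mean at most $Cn\ell T^{-1/4}$. For a large constant $T$, it is at most $c_1n\ell/4$ with probability at least $0.9$. Then (13) gives $\mu(\Delta)\ge c_1\ell/(4T)$.

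The events of Parts I and II hold together with probability at least $0.8-o(1)$. ∎

### A.6 Proof of Theorem 3

Here $J=J^o$. Let $\delta=\tilde\theta-\theta_0$, so that $\|\delta\|_\infty\le2M$. Put $\chi_i=1\{|z_i|\le\sigma\}$ and $\zeta_i=\omega_i\psi(z_i)/\tau$. The function $H_\tau$ is convex, and is quadratic on $[-\tau,\tau]$. Hence
$$H_\tau(z_i-\delta_i)-H_\tau(z_i)\ge-\psi(z_i)\delta_i+\tfrac12\chi_i\delta_i^2.$$
Comparing the objective at $\tilde\theta$ and at $\theta_0$ gives
$$\tfrac12\sum_i\omega_i\chi_i\delta_i^2\le\tau\langle\zeta,\delta\rangle+\lambda J(\theta_0)-\lambda J(\tilde\theta).\tag{14}$$

Let $b_Q$ be the cube averages of $f_\delta$, and let $\bar b=\int_\Omega f_\delta$. Then
$$\langle\zeta,\delta\rangle=\sum_Q\sum_{i\in I_Q}\zeta_i(\delta_i-b_Q)+\sum_Q(b_Q-\bar b)\sum_{i\in I_Q}\zeta_i+\bar b\sum_i\zeta_i.$$
Since $|\zeta_i|\le n\mu(V_i)$, (5) bounds the first term by $C(\log n)^{1/d}J(\delta)$. Lemma S.1 and (5) bound the second by $C\beta_nJ(\delta)$, w.o.p. The third is at most $|\sum_i\zeta_i|\,\|f_\delta\|_{L^2}$.

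Next let $A'=\bigcup_{i:\chi_i=1}(A\cap V_i)$. Given a design satisfying (3), $n\mu(A'\cap Q)$ is a sum of independent terms in $[0,\mu(B(0,1))]$, with mean at least $c_*nr^d/2\ge c_*K(\log n)/2$. For large $K$, a Chernoff bound gives $\mu(A'\cap Q)\ge c_*\mu(Q)/4$ for all $Q$, w.o.p. The proof of Lemma 4, with $A'$ in place of $A$, then yields that lemma with $\omega_i\chi_i$ in place of $\omega_i$.

Combining these bounds with (14),
$$cn\|f_\delta\|_{L^2}^2\le C\tau\beta_nJ(\delta)+\lambda J(\theta_0)-\lambda J(\tilde\theta)+\tau\Big|\sum_i\zeta_i\Big|\,\|f_\delta\|_{L^2}.$$
For $\lambda\ge C\tau\beta_n$, the first three terms on the right total at most $2\lambda J(\theta_0)$. So w.o.p.
$$\|f_\delta\|_{L^2}^2\le C\lambda J(\theta_0)/n+C\tau^2\Big(\sum_i\zeta_i\Big)^2/n^2.$$
Finally, use Lemma 3 and $\mathbb E(\sum_i\zeta_i)^2\le n$. On the exceptional event the loss is at most $4M^2$. ∎

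### A.7 Proof of Proposition 1

Let $N=\lceil(n/(\epsilon\log n))^{1/d}\rceil$. Split $\Omega$ into $N^d$ cubes, arranged in $N^{d-1}$ columns of $N$ cubes. Choose one cube in each column, uniformly and independently. Let $f_0$ equal $a=\min\{M,L/(2d)\}$ on the chosen cubes and zero elsewhere. Then $f_0\in\mathrm{BV}_\infty(L,M)$.

Fix the choices in all columns but one. For small $\epsilon$, the remaining $N$ hypotheses have pairwise Kullback–Leibler divergence at most $np_{\max}a^2N^{-d}/\sigma^2\le(\log N)/4$. By Fano's inequality, the hypothesis closest to a given estimator in $L^2$ of that column is wrong with probability at least $1/2$. When it is wrong, the loss on the column is at least $a^2N^{-d}/2$. Summing over columns, the Bayes risk in $L^2$ is at least $a^2/(4N)$. ∎

## B Auxiliary lemmas and proofs

### B.1 Noise on the grid

Let $\gamma_n=(\log n)^{3/4}$ for $d=2$ and $\gamma_n=(\log n)^{1/2}$ for $d\ge3$, so that $\beta_n=\gamma_n(\log n)^{1/d-1/2}$. For $b\in\mathbb R^{\mathcal Q}$, write $\bar b$ for its mean.

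**Lemma S.1.** *Fix a design satisfying (3). Let the $\zeta_i$ be independent, and either all standard normal or all symmetric with $|\zeta_i|\le1$. Then w.o.p., for all $b$,*
$$\Big|\sum_Q(b_Q-\bar b)\sum_{i\in I_Q}\zeta_i\Big|\le C\gamma_n\sqrt{\log n}\;G(b).$$
*For Gaussian noise, w.o.p., also $|\sum_Qb_Q\sum_{i\in I_Q}e_i|\le C\sigma\gamma_n\sqrt{\log n}\,G(b)$ for all $b$.*

*Proof.* Define the seminorm $\|X\|_*=\sup\{\langle X,b-\bar b\mathbf 1\rangle:G(b)\le1\}$. Let $X\in\mathbb R^{\mathcal Q}$ be standard normal, $N=1/r$, and $q=\log n$. We first show that
$$(\mathbb E\|X\|_*^q)^{1/q}\le C\gamma_n.\tag{15}$$

For $d\ge3$, the columns of the pseudoinverse of the grid incidence matrix have Euclidean norm at most $C$ (Hütter and Rigollet, 2016, Proposition 6). So $\|X\|_*$ is at most the largest absolute value of $Cn$ centered normal variables of bounded variance. This gives (15).

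For $d=2$, let $|\partial\mathcal A|$ count the edges of $\mathbb Z^2$ leaving $\mathcal A\subseteq[N]^2$. Ding and Wirth (2023, Proposition 2.2 and equation (11) of the arXiv version) show that
$$\mathbb P\Big(\max_{\mathcal A}\frac{|\sum_{Q\in\mathcal A}X_Q|}{|\partial\mathcal A|}>C(\log N)^{3/4}+t\Big)\le2\exp(-t^2/2),\qquad t>0.$$
Their maximum is over connected sets. Splitting into components extends the bound to all nonempty sets.

By the coarea formula, it suffices to consider $b=1_{\mathcal A}$ with $|\mathcal A|\le N^2/2$. Put $k=G(b)$. If no row is contained in $\mathcal A$, each row meeting $\mathcal A$ contains a cut edge. If some row is contained in $\mathcal A$, at least $N/2$ columns contain a cut edge. Either way, $\mathcal A$ meets at most $2k$ rows, and likewise at most $2k$ columns. Hence $|\partial\mathcal A|\le9k$ and $|\mathcal A|\le2kN$. So $\|X\|_*$ is at most nine times the maximum above plus $2N|\bar X|$. Since $N\bar X$ is standard normal, (15) follows.

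For normal $\zeta_i$, the sums $\sum_{i\in I_Q}\zeta_i$ are independent with variances at most $C\log n$. Adding independent noise to equalize the variances, and using Jensen's inequality, bounds the $L^q$ norm of their seminorm by $C\gamma_n\sqrt{\log n}$. For bounded symmetric $\zeta_i$, the contraction principle and the comparison of signs with Gaussians give the same bound up to a factor $\sqrt{\pi/2}$ (Ledoux and Talagrand, 1991, Section 4.2). Markov's inequality proves the first claim.

For the second, $\sum_ie_i=0$, so we may replace $b_Q$ by $b_Q-\bar b$. Replacing $e$ by $z$ then changes the sum by at most
$$C|\bar z|\log n\sum_Q|b_Q-\bar b|\le C|\bar z|(\log n)\,N\,G(b)\le C\sigma(\log n)\,G(b).$$
Here we used the Poincaré inequality on the grid, (4), and $N\le\sqrt{n/\log n}$. ∎

### B.2 Properties of the Voronoi diagram

**Lemma S.2.** *Let $R_1=\sup_{x\in V_1}\|x-x_1\|_2$. Then $\mathbb P(R_1>t\mid x_1)\le C\exp(-cnt^d)$. For each weighting, $\xi_1=\sum_jw_{1j}\|x_1-x_j\|_2/h$ satisfies $\mathbb E[\xi_1^2\mid x_1]\le C$.*

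*Proof.* If $R_1>t$, convexity gives $x\in V_1$ at distance $t$ from $x_1$. The open ball of radius $t$ about $x$ holds no design point. Fix a $(t/2)$-net of $\Omega\cap B(x_1,t)$ with at most $C$ points. The open ball of radius $t/2$ about one of them is then empty, and it has $P$-mass at least $ct^d$. A union bound gives the tail estimate.

Let $N_m$ be the number of design points in $B(x_1,2mh)$. When $\lceil R_1/h\rceil=m$, we have $\xi_1\le Cm^dN_m$. Also $\mathbb E[N_m^4\mid x_1]\le Cm^{4d}$. By Cauchy–Schwarz,
$$\mathbb E[\xi_1^2\mid x_1]\le C\sum_{m\ge1}m^{4d}\exp(-c(m-1)^d)\le C.\qquad∎$$

**Lemma S.3.** *Let $O\subseteq\Omega$ be measurable, $j\in\{2,3\}$, $\eta>0$, and $k\ge1$ an integer. Count the design points in $O$ that have at least $j-1$ others within distance $\rho=(\eta/n)^{1/d}$. The count is at least $j^2k$ with probability at most $(Cn\mu(O)\eta^{j-1}/k)^k$.*

*Proof.* Call a set of $j$ design points *close* if it meets $O$ and has diameter at most $2\rho$. Take a maximal disjoint family of close sets, of size $k'$. Every counted point is within distance $\rho$ of one of the $jk'$ points used by the family. A ball of radius $\rho$ contains at most $j-1$ unused design points in $O$. So the count is at most $j^2k'$. The expected number of families of $k$ disjoint close sets is at most $(Cn\mu(O)\eta^{j-1})^k/k!$, and the claim follows. ∎

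**Lemma S.4.** *Let $\rho_1\le\rho_2\le\cdots$ be the distances from $x_1$ to the other design points.*

*(a) We have $\mu(V_1)\ge c\rho_1^d$, and $\mathbb P(\nu_1\le\eta\mid x_1)\le C\eta$.*

*(b) If (3) holds and $\mathrm{dist}(x_1,\partial\Omega)>2\sqrt d\,r$, then $\mu(V_1)\ge c\rho_2\rho_3\cdots\rho_{d+1}\ge c\rho_2^d$.*

*(c) For all $\eta>0$, $\mathbb P(\nu_1\le\eta)\le C(\eta^{d+1}+r)$.*

*Proof.* (a) The cell contains all points of $\Omega$ at distance less than $\rho_1/2$ from $x_1$. The probability bound is then a union bound over the other points.

(b) The cell of $x_1$ in $\mathbb R^d$ is convex, and its intersection with $\Omega$ lies in $B(x_1,\sqrt d\,r)$. It therefore equals $V_1$. Translate $x_1$ to the origin, and list the other points as $q_1,q_2,\dots$ with $\|q_j\|_2=\rho_j$. Then
$$\overline V_1=\{x:\langle x,q_j\rangle\le\rho_j^2/2\text{ for all }j\}.$$

Every $k$-dimensional subspace contains a vector $x\ne0$ with $\langle x,q_j\rangle\le0$ for all $j\le k$. Indeed, the map $x\mapsto(\langle x,q_j\rangle)_{j\le k}$ on that subspace either has a nontrivial kernel or is onto. Rescale $x$ to length $\rho_{k+1}/2$. It then also satisfies the constraints with $j>k$, so $x\in\overline V_1$.

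Apply this for $k=d,d-1,\dots,1$, each time in the orthogonal complement of the vectors already chosen. We get orthogonal vectors in $\overline V_1$ of lengths $\rho_{d+1}/2,\dots,\rho_2/2$. The simplex they span with the origin has volume $\rho_2\cdots\rho_{d+1}/(2^dd!)$.

(c) The hypotheses of (b) fail with probability at most $Cr$. Given $x_1$, the variables $n\|x_j-x_1\|_2^d$ are independent, with densities at most $C/n$. A union bound over the labels of the $d+1$ nearest points bounds the remaining probability by $C$ times the volume of
$$\{0<u_1<\dots<u_{d+1}:\ u_2\cdots u_{d+1}\le C\eta^d\}.$$
By scaling, this is $C\eta^{d+1}$ times the volume of the same set with bound $1$ on the product. In that set $u_2=u\le1$. Given $u$, the coordinate $u_1$ ranges over an interval of length $u$, and $(u_3,\dots,u_{d+1})$ ranges over a set of volume at most $Cu^{-1}(1+\log(1/u))^{d-2}$. The product is integrable over $(0,1)$, so the volume is finite. ∎

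For the last lemma, tile $\overline\Omega$ by closed cubes, called *blocks*, of side $s=1/\lfloor1/(K'h)\rfloor$, where $K'$ is a large constant. A block is *good* if every block within distance $3\sqrt d\,s$ of it holds a design point, and *bad* otherwise. A family of blocks is *connected* if its union is connected.

**Lemma S.5.** *(a) If $\overline V_i$ meets a good block, then $V_i\subseteq B(x_i,\sqrt d\,s)$. Hence each facet meets at most $C$ good blocks.*

*(b) W.o.p., in every connected family of at least $\log n$ blocks, at least half are good.*

*Proof.* (a) Every point of an occupied block is within distance $\sqrt d\,s$ of the design. So $x_i$ is within distance $\sqrt d\,s$ of the good block. If the claim failed, convexity would give $x\in V_i$ with $\sqrt d\,s<\|x-x_i\|_2\le2\sqrt d\,s$. This $x$ would lie in an occupied block, which is a contradiction.

(b) Poissonize. If more than half of a given family of $m$ blocks are bad, then at least $m/C$ of the at most $Cm$ nearby blocks are empty. This has probability at most $2^{Cm}\exp(-p_{\min}K'^dm/C)$. There are at most $nC^m$ connected families of size $m$. All these constants $C$ depend only on $d$. Take $K'$ large and sum over $m\ge\log n$. ∎
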